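# Limits on the value of feedback for epidemics on networks of weak ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventions against an epidemic are usually adjusted as cases are observed. Computations for well-mixed populations suggest that this gains little when costs are paid per case [1], but on a network a controller can also respond to where the cases are. Here we bound the value of all such information. We consider stochastic epidemics with permanent immunity, interventions acting on infected individuals, and bounded contact rates, numbers of stages and ratios of per-case costs. The network is arbitrary, provided that each separately controllable setting spreads a person's contacts over at least $D$ people. If every individual's reproduction number can be held below a fixed value less than one, then from any set of initial cases feedback saves at most a fraction $O(D^{-1/2}\log D)$ of the cost of the best policy fixed in advance. The exponent $1/2$ is optimal. If instead everyone is initially infected with probability bounded below, the saving decays as a power of $D$, however weak the interventions. Neither bound depends on the population size. When both conditions fail, feedback can gain an arbitrary factor. For uniformly seeded SIR and SEIR epidemics on regular networks, a single constant level, the same for every network, is optimal to within a fraction $O(D^{-1/2})$.

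---

How much is gained by watching an epidemic while controlling it? Pugliese Carratelli, Cheng, Parag and Lestas [1] (see also [2]) studied this question for costs that scale with the number of infected. They proved for a one-dimensional model that the optimal intervention does not increase with prevalence, a property also studied by Lefèvre [3]. For the Susceptible Infected Removed (SIR) and Susceptible Exposed Infected Removed (SEIR) models they computed optimal policies and found them predominantly constant. They proposed this as a general limit on epidemic control.

Population structure is a severe test of that proposal. On a network, a controller can tighten measures where an outbreak is growing and relax them where few susceptibles remain. The number of states is exponential in the population size, so computing optimal policies cannot settle the matter.

Existing approximation theory does not settle it either. Mean-field bounds for general networks treat prescribed local rules over bounded time intervals [4]. The closest result on the value of information is that of Jackson and Lacker [5], who compare full-information and distributed control of diffusions over a finite horizon. Their agents interact only through a smooth cost that is convex or satisfies a smallness condition, and their method relies on uncoupled dynamics. An epidemic is coupled through its dynamics, has no fixed horizon, and leads to a non-convex problem.

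Here we prove a quantitative form of the proposed limit for all networks of weak ties, whenever the epidemic is containable or widely seeded. The models are specified in the box below.

> **Epidemic models box 1**
>
> There are $N$ individuals. Individual $v$ is initially infected with probability $p_v=1-q_v$, independently of the others, and is otherwise susceptible. Taking $p_v\in\{0,1\}$ prescribes the initial cases.
>
> An infected individual $j$ starts in stage 1 and passes through finitely many ordered stages. It ends in a permanent recovered stage $\dagger$, with no cost or transmission. At each moment it is subject to an action $u$ from a finite set. In stage $k$ under action $u$, it
>
> - moves to a later stage $l$ at rate $\gamma_j(k,l,u)$, where $\sum_l\gamma_j(k,l,u)>0$;
> - incurs cost at rate $c_j(k,u)\ge0$;
> - contacts $v$ at rate $\sum_{g\in\mathcal G_j}h_g(k,u)a_{gv}$, infecting $v$ if $v$ is susceptible.
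>
> The finite, disjoint sets $\mathcal G_j$ list the *settings*, such as work or school, in which the contacts of $j$ can be controlled separately. We assume $h_g\ge0$, $a_{gv}\ge0$ and $r_g:=\sum_va_{gv}>0$.
>
> A *protocol* $\pi$ assigns an action to each stage. We scale the vectors $a_g$ so that, under every protocol and from every stage, the expected remaining time integral of $h_g$ is at most 1. Let $H_g^\pi$ be this expectation from stage 1, and let $C_j^\pi$ be the expected cost of the case. The expected number of contacts from $j$ to $v$ is $B^\pi_{jv}=\sum_{g\in\mathcal G_j}H^\pi_ga_{gv}$, and $\sum_vB^\pi_{jv}$ is the *reproduction number* of $j$.
>
> Our bounds involve four parameters.
>
> - $R$ bounds the row and column sums of the matrix $A_{jv}=\sum_{g\in\mathcal G_j}a_{gv}$.
> - $M$ bounds the number of possible stage transitions $(k,l)$ of one individual.
> - $\kappa$ bounds the costs: $1\le C_j^\pi\le\kappa$.
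> - $D\ge2$ measures the weakness of ties: $a_{gv}\le r_g/D$ for all $g,v$.
>
> The SIR and SEIR models on a $d$-regular graph have $R=\mathcal R_0$, $M\le2$ and $D=d$. Their well-mixed versions have $D=N$.

A *feedback policy* chooses each individual's action at each time, using the entire history of the population and possibly private randomisation. Its cost is

$$J=\mathbb E\int_0^\infty\sum_{j\text{ infected}}c_j(k_j(t),u_j(t))\,dt. \tag{1}$$

This includes the prevalence-proportional costs of [1], without their constant term. Let $J^*$ be the infimum of (1). A *static policy* gives each individual a protocol before the initial cases are drawn and never revises it. Let $J_{\rm stat}$ be the least cost of a static policy.

## 1 Results

For a static policy $\pi$, let $z^\pi$ be the least nonnegative solution of the final size equation

$$z_v=f_v\Big(\sum_jz_jB^\pi_{jv}\Big),\qquad f_v(t)=1-q_ve^{-t}. \tag{2}$$

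Put $F(\pi)=\sum_jC_j^\pi z_j^\pi$ and $F^*=\min_\pi F(\pi)$. We call the epidemic

- *containable*, with margin $\eta>0$, if every individual has a protocol with reproduction number at most $1-\eta$;
- *$\delta$-seeded* if $p_v\ge\delta>0$ for all $v$;
- *reciprocal* if everyone has one setting, $A$ is symmetric, and $\min_\pi H_g^\pi$ is the same for everyone.

**Theorem 1.** *For every model in box 1, $J^*\le J_{\rm stat}\le F^*$. Moreover:*

*(a) If the epidemic is containable, then for all initial probabilities $p_v$,*

$$F^*\le\Big(1+C_0\frac{\log D}{\sqrt D}\Big)J^*,\qquad C_0=C_0(R,M,\kappa,\eta).$$

*(b) If it is $\delta$-seeded, then*

$$F^*\le(1+C_0D^{-\alpha})J^*,\qquad \alpha=\frac{\delta}{8\log(3+R)},\quad C_0=C_0(R,M,\kappa,\delta).$$

*(c) If it is $\delta$-seeded and either containable or reciprocal, then*

$$F^*\le\Big(1+\frac{4.4\sqrt{M+8}\,KR}{\delta\sqrt D}\Big)J^*,$$

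*with $K=\kappa/\eta$ in the first case and $K=\kappa(R+2)/\delta$ in the second.*

The bounds do not depend on $N$, the number of actions or the duration of the epidemic. In (a) and (b) the network may be spatial, clustered or directed. Actions may alter the course of disease as well as transmission, and costs need not be convex. Under these hypotheses, a control problem with exponentially many states is solved, up to the stated error, by optimising the $N$ equations (2), in which time does not appear.

### 1.1 A single constant level on regular networks

A static policy may treat different people differently. On regular networks even this is unnecessary.

Consider the SIR or SEIR model with recovery rate $\gamma$, in which an infectious individual $j$ at intervention level $u$ contacts $v$ at rate $\mu h(u)P_{jv}$. Here $0\le h\le1$, and $P$ is any doubly stochastic matrix with entries at most $1/D$. Let $p_v=\delta\in(0,1)$ for all $v$, and put $\mathcal R_0=\mu/\gamma$. Let $z(u)$ be the positive root of

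$$z=1-(1-\delta)e^{-\mathcal R_0h(u)z}.$$

For a feedback policy, let $N_u$ be $\gamma$ times the expected infectious person-time spent at level $u$.

**Theorem 2.** *In this model every feedback policy satisfies*

$$\sum_u\frac{N_u}{z(u)}\ge(1-\varepsilon)N,\qquad\varepsilon=\frac{14\,\mathcal R_0}{\delta\sqrt D}. \tag{3}$$

*Suppose that an infectious individual costs $c(u)\ge0$ per unit time, and let $u^*$ attain $j^*=\min_uc(u)z(u)/\gamma$. The constant level $u^*$ costs at most $Nj^*$, while every feedback policy costs at least*

$$(1-\varepsilon)Nj^*+\sum_uN_u\Big(\frac{c(u)}\gamma-\frac{j^*}{z(u)}\Big). \tag{4}$$

The level $u^*$ does not depend on the network, and $\varepsilon$ does not depend on the costs. Every term of the sum in (4) is nonnegative. A policy therefore pays an explicit penalty for the infectious time it spends at levels that do not minimise $c(u)z(u)$. This applies to the threshold rules examined in [1], and equally to rules triggered by local prevalence.

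### 1.2 When feedback is effective

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) For all large integers $D$ there are containable epidemics with $R=1$, $M=\kappa=2$, $\eta=1/2$ and $J_{\rm stat}\ge(1+cD^{-1/2})J^*$. They can be chosen either with prescribed initial cases or $\frac12$-seeded.*

*(b) For all large integers $D$ there is an SIR model as in Theorem 2, with $\mathcal R_0=16$ and $\delta=1/2$, in which every constant level costs at least $(1+cD^{-1/2})J^*$.*

*(c) For every $L$ there is a well-mixed SIR model with two levels and one initial case such that $J_{\rm stat}\ge LJ^*$ for all large $N$. Here $D=N$, while $R$, $M$ and $\kappa$ do not depend on $N$.*

Thus the exponent $1/2$ is optimal for containable epidemics and in Theorem 2. By (c), containability and seeding cannot both be dropped. In that example, feedback makes a costly attempt at early extinction and abandons it if it fails.

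We do not know whether the logarithm in Theorem 1(a) is needed, nor the best exponent in Theorem 1(b). Our constants are numerically informative only for large $D$. The results assume known parameters. They do not cover reinfection, or the population-wide costs for which [1] found feedback useful.

## 2 Methods

> **Theory box 1**
>
> Replacing each concave function $f_v$ by a tangent turns the epidemic into a controlled branching process. Such a process has a static optimal policy and assigns a *price* to each case, as in Pliska's theory [6]. Every choice of tangents gives an upper bound on the optimal final size cost, provided that a cap on prices is allowed for.
>
> We let an arbitrary feedback policy run to the end, and then choose the tangents at the infection pressures that actually occurred. On every path, the realised cost is at least the resulting bound minus a fluctuation term. The use of hindsight with a martingale correction is related to information relaxation [7].
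>
> The fluctuation term would have mean zero for prices fixed in advance. Prices chosen in hindsight depend on the path only through averages over $D$ or more people, which limits their correlation with individual events. A similar principle underlies Eldan's mean-field bounds for Gibbs measures [8].
>
> We quantify this twice. The first estimate uses Sellke's construction [9] and a standard contraction argument (compare [10]). The second combines changes of measure across scales, in the spirit of Audibert and Bousquet [11].

### 2.1 Static policies and the final size equation

The first lemma uses the classical reduction of final size to a random graph [12]. For independent edges, an inequality of this kind appears in [13].

**Lemma 1.** *Under a static policy $\pi$, individual $v$ is infected with probability at most $z_v^\pi$, and the cost is at most $F(\pi)$.*

*Proof.* Draw each individual's course and contacts in advance. Let $X_{jv}$ be the integrated contact rate from $j$ to $v$, so that $\mathbb EX_{jv}=B^\pi_{jv}$. Let $z_v^{(n)}$ be the probability that a chain of at most $n$ distinct individuals leads from an initial case to $v$.

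Fix $v$, and let $Y_j$ indicate that such a chain leads to $j$ and avoids $v$. It does not involve the course of $j$, the initial state of $v$, or the contacts directed at $v$. By Jensen's inequality,

$$1-z_v^{(n+1)}=q_v\,\mathbb E\exp\Big(-\sum_{j\ne v}Y_jX_{jv}\Big)\ge q_v\exp\Big(-\sum_jz_j^{(n)}B^\pi_{jv}\Big).$$

Since $z^{(0)}=0$, induction gives $z^{(n)}\le z^\pi$. Whether $j$ is infected is independent of its own course, so the cost bound follows. ∎

This proves $J^*\le J_{\rm stat}\le F^*$.

### 2.2 Pricing an epidemic in hindsight

Fix a price cap $K\ge1$. Introduce a fictitious protocol $\bot$ with $C_j^\bot=K$ and $B^\bot_{jv}=0$. Let $F_K$ be the minimum of $F$ when $\bot$ is also allowed.

For $y\in[0,K]^N$, charge $y_v$ for each contact with $v$. Let $\Phi_j(k,y)$ be the least expected remaining cost of $j$ from stage $k$, including these charges, over genuine protocols. Thus $\Phi_j(\dagger,y)=0$. For a transition $e=(j,k,l)$, put $\phi_e(y)=\Phi_j(l,y)-\Phi_j(k,y)$. Backward induction over stages gives, for every action $u$,

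$$c_j(k,u)+\sum_{g\in\mathcal G_j}h_g(k,u)\,a_g\cdot y+\sum_l\gamma_j(k,l,u)\phi_{(j,k,l)}(y)\ge0. \tag{5}$$

Each $\Phi_j(k,\cdot)$ is a minimum of affine functions of the numbers $a_g\cdot y$, with coefficients in $[0,1]$. Its change from $y'$ to $y$ therefore lies between $-\sum_g(a_g\cdot(y-y'))_-$ and $\sum_g(a_g\cdot(y-y'))_+$. Hence, for every transition $e$ of $j$,

$$|\Phi_j(1,y)-\Phi_j(1,y')|,\ \ |\phi_e(y)-\phi_e(y')|\ \le\sum_{g\in\mathcal G_j}|a_g\cdot(y-y')|. \tag{6}$$

For $\lambda\in[0,\infty)^N$, put $\sigma_v=q_ve^{-\lambda_v}$ and $b_v=1-\sigma_v-\lambda_v\sigma_v$. The tangent to $f_v$ at $\lambda_v$ gives

$$f_v(t)\le b_v+\sigma_vt. \tag{7}$$

Define the prices $w=w(\lambda)$ and charges $y=y(\lambda)$ by

$$w_j=\min\{K,\Phi_j(1,y)\},\qquad y_v=\sigma_vw_v. \tag{8}$$

We take the solution obtained by monotone iteration from zero. It is measurable in $\lambda$ and satisfies $1\le w_j\le K$. Let

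$$V_K=\inf_\lambda\sum_vb_vw_v.$$

**Lemma 2.** *We have $F_K\le V_K$. If the epidemic is containable and $K=\kappa/\eta$, then $F^*\le V_K$.*

*Proof.* Fix $\lambda$ and choose protocols $\pi$, possibly $\bot$, attaining the minima in (8). Then $w_j=C_j^\pi+\sum_vB^\pi_{jv}\sigma_vw_v$. By (2) and (7), $z=z^\pi$ satisfies

$$\sum_vw_vz_v\le\sum_vb_vw_v+\sum_jz_j(w_j-C_j^\pi).$$

Thus $F(\pi)\le\sum_vb_vw_v$. In the containable case $\Phi_j(1,y)\le\kappa+(1-\eta)K=K$, so $\bot$ is never needed. ∎

Now fix a feedback policy. By conditioning on its private randomness, we may take it to be deterministic. We use the following notation.

- $Z_v=1-S_v$ indicates that $v$ is ever infected, and $Z=\sum_vZ_v$.
- $x_g$ is the total time integral of $h_g$, taken to be zero outside the infection of the individual concerned.
- $\Lambda_v(t)$ is the contact rate directed at $v$, integrated up to time $t$, whether or not $v$ is still susceptible. The vector of final values is $\Lambda=\sum_gx_ga_g$.
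- $n_e\in\{0,1\}$ indicates that transition $e$ occurs, and $\tau_e$ is its integrated rate.

For a single case, backward induction shows that the extreme values of an expected time integral are attained by protocols. So under any policy a case costs at least 1 in expectation, and the conditional expected remainder of $x_g$ is at most 1. Writing $x_g^2=2\int h_g(t)\int_t^\infty h_g(s)\,ds\,dt$, we obtain

$$J\ge\mathbb EZ,\qquad\mathbb Ex_g^2\le2\,\mathbb Ex_g\le2\,\mathbb EZ_j\quad(g\in\mathcal G_j). \tag{9}$$

**Lemma 3.** *Evaluate $\sigma$, $w$ and $y$ at $\lambda=\Lambda$, and put*

$$\Xi=\sum_vw_v(S_v-\sigma_v)+\sum_e\phi_e(y)(\tau_e-n_e).$$

*Then $J\ge V_K-\mathbb E\Xi$.*

*Proof.* Let $\Gamma$ be the realised cost. Inequality (5) holds for all $y$ simultaneously. We may therefore integrate it along the path with $y=y(\Lambda)$, which gives

$$\Gamma+\Lambda\cdot y+\sum_e\phi_e(y)\tau_e\ge0.$$

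Every case eventually recovers, so the transitions telescope:

$$\sum_e\phi_e(y)n_e=-\sum_jZ_j\Phi_j(1,y)\le-\sum_jZ_jw_j.$$

Combining the two displays,

$$\Gamma\ge\sum_vw_v(1-S_v-\sigma_v\Lambda_v)-\sum_e\phi_e(y)(\tau_e-n_e)=\sum_vb_vw_v-\Xi.$$

The last sum is at least $V_K$. Take expectations. ∎

### 2.3 Fluctuations in large epidemics

We use the Sudakov–Fernique inequality [14, Theorem 2.2.3]. If two finite Gaussian families have equal means, and the increments of the first have no larger second moments than those of the second, then the first has no larger expected maximum. Below, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm.

**Lemma 4.** *Let $X_i$ be finitely many independent random functions on a subset of $\mathbb R^n$, with $\mathbb EX_i(\theta)=0$. Suppose that $|X_i(\theta)-X_i(\theta')|\le\|W_i(\theta-\theta')\|$ for random matrices $W_i$. Then any random point $\Theta$ of the domain, however it depends on the $X_i$, satisfies*

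$$\mathbb E\sum_iX_i(\Theta)\le2.51\Big(\mathbb E\|\Theta\|^2\sum_i\mathbb E\|W_i\|_F^2\Big)^{1/2}.$$

*Proof.* Let $\Omega(\theta)=t\|\theta\|^2$ with $t>0$. Take independent random signs $\epsilon_i$, standard Gaussians $G_i$ and standard Gaussian vectors $G_i'$. Put $c=2/\mathbb E|G_1|<2.51$. For suprema over a finite subset of the domain,

$$\begin{aligned}
\mathbb E\sup\Big[\sum_iX_i-\Omega\Big]&\le\mathbb E\sup\Big[2\sum_i\epsilon_iX_i-\Omega\Big]\le\mathbb E\sup\Big[c\sum_iG_iX_i-\Omega\Big]\\
&\le\mathbb E\sup_\theta\Big[c\sum_iG_i'\cdot W_i\theta-\Omega(\theta)\Big]\le\frac{c^2}{4t}\sum_i\mathbb E\|W_i\|_F^2.
\end{aligned}$$

The four steps are symmetrisation, Jensen's inequality in the $|G_i|$, Sudakov–Fernique conditionally on the $X_i$ and $W_i$, and completing the square. Continuity and monotone convergence extend the bound to the whole domain. Add $t\,\mathbb E\|\Theta\|^2$ and optimise $t$. ∎

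**Proposition 5.** $\ \mathbb E\Xi\le4.4\sqrt{M+8}\,KRN/\sqrt D$.

*Proof.* Construct the epidemic from independent thresholds. Transition $e$ occurs when its integrated rate reaches a standard exponential variable $Q_e$. Individual $v$ is infected when $\Lambda_v(t)$ reaches $Q_v$, which is zero with probability $p_v$ and otherwise standard exponential.

The complete history $\mathcal F$ reveals the thresholds that were reached. Of the others, it reveals only that they exceed their integrated rates. By lack of memory,

$$\mathbb E[(Q_v-\Lambda_v)_+\mid\mathcal F]=S_v,\qquad\mathbb E[Q_e-1\mid\mathcal F]=\tau_e-n_e.$$

For deterministic $x\ge0$ and $y\in[0,K]^N$, put $\lambda=\sum_gx_ga_g$ and

$$X_v=\min\{K,\Phi_v(1,y)\}\big[(Q_v-\lambda_v)_+-q_ve^{-\lambda_v}\big],\qquad X_e=\phi_e(y)(Q_e-1).$$

These are independent centred functions of $(x,y)$. By the previous display, $\mathbb E\Xi$ is the expectation of their sum at the realised $x$ and $y=y(\Lambda)$.

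Use the coordinates $\theta=\big((x_g\sqrt{r_g/R})_g,\ y/K\big)$. By (9), the realised point satisfies $\mathbb E\|\Theta\|^2\le3N$. By Cauchy–Schwarz, the right side of (6) is at most

$$\rho_j=\Big(R\sum_{g\in\mathcal G_j}\frac{(a_g\cdot(y-y'))^2}{r_g}\Big)^{1/2}.$$

The bracket in $X_v$ is 1-Lipschitz in $\lambda_v$ and has modulus at most $\max(Q_v,1)$. Hence, with $e$ a transition of $j$,

$$\begin{aligned}
|X_v(\theta)-X_v(\theta')|^2&\le2\max(Q_v,1)^2\rho_v^2+2K^2(\lambda_v-\lambda_v')^2,\\
|X_e(\theta)-X_e(\theta')|^2&\le(Q_e-1)^2\rho_j^2.
\end{aligned}$$

The right sides are quadratic forms in $\theta-\theta'$, and their traces are the quantities $\|W_i\|_F^2$.

Since $\|a_g\|^2\le r_g^2/D$, each form $\rho_j^2$ has trace at most $K^2R^2/D$. The form $\sum_v(\lambda_v-\lambda'_v)^2$ has trace $R\sum_g\|a_g\|^2/r_g\le NR^2/D$. Using $\mathbb E\max(Q_v,1)^2\le3$ and $\mathbb E(Q_e-1)^2=1$, we get

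$$\sum_i\mathbb E\|W_i\|_F^2\le(6+2+M)K^2R^2N/D.$$

Apply Lemma 4, noting that $2.51\sqrt3<4.4$. ∎

### 2.4 Fluctuations in outbreaks of any size

Proposition 5 says little about an outbreak much smaller than $N$. To replace $N$ by $\mathbb EZ$, we first show that prices are stable under random perturbations, although the minimising protocols may react to the perturbation.

**Lemma 6.** *Put $\nu=2+4K\log(1+R)$. Let $\lambda,\lambda'$ be random nonnegative vectors, and suppose that $\Delta_v=|\lambda_v-\lambda_v'|$ satisfies $\mathbb E\Delta_v^\nu\le\epsilon^\nu$ for all $v$. Then, for every $j$,*

$$\mathbb E|w_j(\lambda')-w_j(\lambda)|\le\frac{K^2R}{1-e^{-1/(4K)}}\,\epsilon.$$

*Proof.* Write $w=w(\lambda)$ and $w'=w(\lambda')$. Let $\pi$ attain (8) at $\lambda$, and put $T_{jv}=B^\pi_{jv}\sigma_v\le A_{jv}$. Then

$$Tw=w-C^\pi\le(1-1/K)w,\qquad\text{so}\qquad T^n\mathbf 1\le Ke^{-n/K}\mathbf 1.$$

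Using the same $\pi$ at $\lambda'$ gives $w'-w\le T(w'-w)+KA\Delta$. Iterating, and applying Hölder's inequality to the rows of $T^nA\le A^{n+1}$,

$$w_j'-w_j\le K\sum_{n\ge0}(T^nA\Delta)_j\le K\sum_{n\ge0}\big(RKe^{-n/K}\big)^{1-1/\nu}\big((A^{n+1}\Delta^\nu)_j\big)^{1/\nu}.$$

Here $\Delta^\nu$ is taken coordinatewise. The last bound does not involve $\pi$, so by symmetry it also bounds $|w_j'-w_j|$. By Jensen's inequality, its final factor has expectation at most $R^{(n+1)/\nu}\epsilon$. Since $1-1/\nu\ge1/2$ and $R^{1/\nu}\le e^{1/(4K)}$, the expectation is at most $K^2R\epsilon\sum_ne^{-n/(4K)}$. ∎

**Proposition 7.** $\ \mathbb E\Xi\le C_1\,\mathbb EZ\,\log D/\sqrt D$, *where $C_1$ depends only on $K$, $R$ and $M$.*

*Proof.* **Step 1: martingale form.** If $q_v=0$ then $S_v=\sigma_v=0$, and we omit that term of $\Xi$. For the other $v$, generate the initial infection during the time interval $[-1,0]$ by setting $\Lambda_v(t)=t\log(1/q_v)$ there and using the hazard $d\Lambda_v$.

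Let $m_v$ and $m_e$ be the compensated counting processes of infections and transitions. Let $\mathcal N$ be their total number of jumps and $\mathcal T$ their total compensator. Then

$$\mathbb E\mathcal T=\mathbb E\mathcal N\le(M+1)\mathbb EZ.$$

If $S_v(t)$ indicates susceptibility, the process $S_v(t)e^{\Lambda_v(t)}$ starts at $q_v$ and has differential $-e^{\Lambda_v(t)}dm_v$. Hence

$$S_v-\sigma_v=-\int_{-1}^\infty e^{\Lambda_v(t)-\Lambda_v}\,dm_v(t).$$

For a real vector $\theta$ indexed by settings, put $\lambda=\big(\sum_g\theta_ga_g/\sqrt{r_g}\big)_+$, with the positive part taken coordinatewise. Define

$$\psi_v(t,\theta)=-w_v(\lambda)e^{-(\lambda_v-\Lambda_v(t))_+},\qquad\psi_e(t,\theta)=\phi_e(0)-\phi_e(y(\lambda)).$$

These are predictable for fixed $\theta$. For any such family $\chi$, write $I[\chi](\theta)=\sum_i\int\chi_i(t,\theta)\,dm_i(t)$, a pathwise Stieltjes integral.

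Put $\Theta_g=x_g\sqrt{r_g}$. The term $\sum_e\phi_e(0)m_e(\infty)$ has mean zero. Together with (9), this gives

$$\mathbb E\Xi=\mathbb E\,I[\psi](\Theta),\qquad\mathbb E\|\Theta\|^2\le2R\,\mathbb EZ.$$

**Step 2: stability.** Let $G$ be an independent standard Gaussian vector. Replacing $\theta$ by $\theta+sG$ changes $\lambda_v$ by at most the modulus of a centred Gaussian of variance

$$s^2\sum_ga_{gv}^2/r_g\le s^2R/D.$$

Apply Lemma 6, the bound $|y_v'-y_v|\le|w_v'-w_v|+K\Delta_v$, and (6). They give a constant $L=L(K,R)$ such that, for all $i,t,\theta$ and $s>0$,

$$|\psi_i(t,\theta)|\le L,\qquad\mathbb E_G|\psi_i(t,\theta+sG)-\psi_i(t,\theta)|\le Ls/\sqrt D. \tag{10}$$

**Step 3: one scale.** Suppose that $|\chi_i|\le\beta$ and $s\ge1$. We claim that

$$\mathbb E\,\mathbb E_GI[\chi](\Theta+sG)\le\frac\beta s(M+1+R)\,\mathbb EZ. \tag{11}$$

Put $Y(\theta)=I[\chi](\theta)/(\beta s)-\mathcal T/s^2$. The counting processes have continuous compensators and no common jumps, and $e^a-1-a\le a^2$ for $|a|\le1$. Their exponential supermartingale therefore gives $\mathbb Ee^{Y(\theta)}\le1$ for each fixed $\theta$.

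On each path, the law of $\Theta+sG$ has relative entropy $\|\Theta\|^2/(2s^2)$ with respect to that of $sG$. The Gibbs variational inequality yields

$$\mathbb E_GY(\Theta+sG)\le\frac{\|\Theta\|^2}{2s^2}+\log\mathbb E_Ge^{Y(sG)}.$$

By Jensen's inequality, the logarithm has nonpositive expectation. Taking expectations and multiplying by $\beta s$ proves (11).

**Step 4: summing over scales.** Let $\psi^{(k)}(\theta)=\mathbb E_G\psi(\theta+2^kG)$ and $k_*=\lceil\frac12\log_2D\rceil$. Decompose

$$\psi=(\psi-\psi^{(0)})+\sum_{k=0}^{k_*-1}(\psi^{(k)}-\psi^{(k+1)})+\psi^{(k_*)}.$$

By (10), the first term contributes at most $(L/\sqrt D)\,\mathbb E(\mathcal N+\mathcal T)$ to $\mathbb E\Xi$.

The $k$th middle term equals $\mathbb E_G\chi_k(\theta+2^kG)$, where

$$\chi_k(\theta)=\psi(\theta)-\mathbb E_{G'}\psi(\theta+\sqrt3\,2^kG')$$

and $G'$ is an independent copy of $G$. By (10), $|\chi_k|\le\sqrt3\,2^kL/\sqrt D$. So (11) with $s=2^k$ bounds its contribution by $\sqrt3L(M+1+R)\mathbb EZ/\sqrt D$.

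The last term obeys the same bound, by (11) with $\beta=L$ and $s=2^{k_*}\ge\sqrt D$. Adding the $k_*+2$ contributions completes the proof. ∎

### 2.5 Removing the price cap: proof of Theorem 1

**Containable epidemics.** Take $K=\kappa/\eta$. Lemmas 2 and 3 give $F^*\le J+\mathbb E\Xi$ for every policy. Proposition 7 and $\mathbb EZ\le J$ prove (a). In a $\delta$-seeded epidemic $J\ge\delta N$, so Proposition 5 proves the containable case of (c).

In the remaining cases the epidemic is $\delta$-seeded. Lemmas 2 and 3 and Proposition 5 give

$$F_K\le J^*+4.4\sqrt{M+8}\,KRN/\sqrt D. \tag{12}$$

It remains to compare $F_K$ with $F^*$. Let $K\ge\kappa$, let $\pi$ attain $F_K$, and let $U$ be the set of individuals assigned $\bot$. Obtain $\pi'$ by giving them genuine protocols. Write $z=z^\pi$ and $z'=z^{\pi'}$. By monotonicity, $\delta\le z_v\le z_v'\le1$.

**Reciprocal epidemics.** Take $K=\kappa(R+2)/\delta$. On $U$, use protocols attaining the common minimum $H_{\min}$. If $H_{\min}=0$, then $z'=z$ and $F(\pi')\le F(\pi)$.

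Suppose that $H_{\min}>0$. Let $H_v$ and $H_v'$ be the transmission factors under $\pi$ and $\pi'$, with $H_v=0$ on $U$. Put

$$\lambda_v=\sum_jA_{jv}H_jz_j,\qquad\lambda_v'=\sum_jA_{jv}H_j'z_j'.$$

Symmetry of $A$ gives $\sum_vH_vz_v\lambda_v'=\sum_vH_v'z_v'\lambda_v$, that is,

$$\sum_{v\notin U}H_v(z_v\lambda_v'-z_v'\lambda_v)=H_{\min}\sum_{v\in U}z_v'\lambda_v.$$

The function $f_v$ is concave and 1-Lipschitz, with $f_v(0)\ge\delta$. Hence

$$z_v\lambda_v'-z_v'\lambda_v\ge\delta(\lambda_v'-\lambda_v)\ge\delta(z_v'-z_v).$$

Also $z_v\ge\lambda_v/(1+\lambda_v)\ge\lambda_v/(1+R)$. Since $H_v\ge H_{\min}$ outside $U$, it follows that

$$\sum_{v\notin U}(z_v'-z_v)\le\frac{1+R}\delta\sum_{v\in U}z_v.$$

Using $z_v'\le z_v/\delta$ on $U$, we conclude that

$$F(\pi')-F(\pi)\le\Big(\frac{\kappa(1+R)}\delta+\frac\kappa\delta-K\Big)\sum_{v\in U}z_v=0.$$

Thus $F^*\le F_K$. Now (12) and $J^*\ge\delta N$ complete (c).

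**General seeded epidemics.** We have $K\delta|U|\le F_K\le\kappa N$. Let $\Psi$ and $\Psi'$ be the maps on the right of (2) for $\pi$ and $\pi'$. For $t\in[0,1]$, concavity and $\Psi'(0)\ge\delta z'$ give

$$\Psi'((1-t)z')\ge(1-t(1-\delta))z'.$$

Hence $z'-\Psi'^n(0)\le e^{-\delta n}\mathbf 1$.

The distances $d_n=\|\Psi'^n(0)-\Psi^n(0)\|_1$ satisfy $d_{n+1}\le R(d_n+|U|)$, so $d_n\le(1+R)^n|U|$. Since $\Psi^n(0)\le z$ and $K\ge\kappa$,

$$F^*-F_K\le\kappa\|z'-z\|_1\le\kappa N\Big(e^{-\delta n}+\frac{\kappa(1+R)^n}{\delta K}\Big).$$

Take $K=\kappa D^{1/4}$ and $n=\lfloor\log D/(8\log(3+R))\rfloor$. The right side is at most $\kappa N(eD^{-\alpha}+D^{-1/8}/\delta)$, and the error in (12) is $O(ND^{-1/4})$. As $\alpha\le1/8$ and $J^*\ge\delta N$, this proves (b). ∎

### 2.6 Regular networks: proof of Theorem 2

Take $a_{gv}=\mathcal R_0P_{jv}$ for the single setting $g$ of $j$, with $h_g=\gamma h(u)$ in the infectious stage. Give that stage the auxiliary cost rate $\gamma/z(u)$. A case at level $u$ then costs $1/z(u)\in[1,1/\delta]$, and the left side of (3) is the cost of the policy.

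Set $K=1/\delta$, so that $\bot$ behaves exactly like a level with $h=0$. Since $4.4\sqrt{10}<14$, inequality (3) follows from (12) once we show that $F_K\ge N$.

Consider any assignment of levels, and let $\mathcal R_j$ and $C_j$ be the reproduction number and cost of $j$. All the $f_v$ equal one function $f$, and $1/C_j=f(\mathcal R_j/C_j)$. Let $(z_v)$ solve (2), put $\lambda_v=\sum_jz_j\mathcal R_jP_{jv}$, and take the tangents at this $\lambda$.

Here $b_v\ge\delta$, so (7) gives $C_j\ge(1-\sigma_v\mathcal R_j)/b_v$ for every pair $j,v$. Multiply by $z_jP_{jv}$ and sum:

$$\sum_jC_jz_j\ge\sum_{j,v}P_{jv}\frac{z_j}{b_v}-\sum_v\frac{\sigma_v\lambda_v}{b_v}.$$

Both $z_v$ and $b_v$ are increasing functions of $\lambda_v$, so the sequences $(z_v)$ and $(1/b_v)$ are oppositely ordered. By Birkhoff's theorem, $P$ is a convex combination of permutation matrices. The rearrangement inequality therefore bounds the first sum below by $\sum_vz_v/b_v$. Consequently

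$$\sum_jC_jz_j\ge\sum_v\frac{z_v-\sigma_v\lambda_v}{b_v}=N.$$

This proves (3).

For the actual costs, $J=\sum_uN_uc(u)/\gamma$. Adding and subtracting $j^*\sum_uN_u/z(u)$ gives (4). Under the constant level $u^*$, the vector with all entries $z(u^*)$ solves (2), so Lemma 1 bounds its cost by $Nj^*$. ∎

### 2.7 Examples: proof of Theorem 3

We use the fact that a binomial variable with $n$ trials, and success probability bounded away from 0 and 1, has all atoms of size $O(n^{-1/2})$.

**(a)** Take three groups of $n=D$ individuals. The first two are initially infected. Members of the third are initially susceptible with probability $q\in\{1,\frac12\}$ and do not transmit.

Infectious periods are standard exponential, with cost rate 1. Infectious members of the first two groups contact each member of the third at rate $1/(2n)$. The second group first passes through a cost-free exponential latent stage, and only its members can be controlled. They can be isolated completely at the additional cost rate

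$$\xi=q\rho^n(1-\rho^n),\qquad\rho=\frac{2n}{2n+1}.$$

Here $\rho$ is the probability that one unisolated case misses a given member of the third group.

A static policy leaving $k$ members of the second group unisolated costs $3n+\xi(n-k)-nq\rho^{n+k}$. This is concave in $k$ and takes equal values at $k=0$ and $k=n$. So isolating everyone in the second group attains $J_{\rm stat}\le4n$.

Let $s$ be the number of susceptibles who escape the first group. As the mean latent period tends to infinity, $s$ is observed before the first latent period ends with probability tending to one. Given $s$, isolating the whole second group costs $(1-\rho^n)(\mathbb Es-s)$ more than isolating none of it. Choosing the cheaper option therefore saves, in the limit,

$$\tfrac12(1-\rho^n)\,\mathbb E|s-\mathbb Es|.$$

Given the first group's total infectious time $T$, the variable $s$ is binomial with success probability $qe^{-T/(2n)}$. For large $n$, $T\in[n/2,2n]$ with probability at least $1/2$. The bound on atoms shows that $\mathbb E|s-\mathbb Es|$ is at least a constant times $\sqrt n$. Since $1-\rho^n\ge1/3$, a sufficiently long mean latent period gives (a).

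**(b)** Take $N=D=n$ and $P_{jv}=1/n$. The number $m$ of initial cases is binomial with parameters $n$ and $1/2$. Let $\bar Z(m)$ be the expected final size without intervention. Allow two levels: no intervention, at cost 1 per case, and complete isolation, at cost $\kappa=\mathbb E\bar Z(m)/\mathbb Em\in[1,2]$ per case.

Both constant levels cost $\kappa n/2$. Choosing between them after observing $m$ saves $\frac12\mathbb E|\kappa m-\bar Z(m)|$.

With contacts drawn in advance, an individual who can be reached from $k$ people, including itself, escapes with probability $\binom{n-m}k/\binom nk$. This is convex in $m$, so $\bar Z$ is concave. Direct contacts alone give $n-\bar Z(m)\le n(1+16/n)^{-m}$. For $m\ge n/3$ and large $n$, comparison with the chord from $\lceil n/4\rceil$ gives

$$\bar Z(m+1)-\bar Z(m)\le12(1+16/n)^{-n/4}<\tfrac12.$$

Thus $\kappa m-\bar Z(m)$ increases by at least $1/2$ at each step of this range, which contains $m$ with probability tending to one. By the bound on atoms, the saving is at least a constant times $\sqrt n$.

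**(c)** We use the threshold theorem [15, Chapter 4]. For each $\mathcal R>1$ there is $\vartheta(\mathcal R)\in(0,1)$ such that the well-mixed SIR epidemic with one initial case has expected final size at least $\vartheta(\mathcal R)N$ for large $N$.

Fix $\epsilon\in(0,1)$. Take a lax level with reproduction number 4 and cost 1 per case, and a strict level with reproduction number $1+\epsilon$ and cost $\kappa=4/\vartheta(1+\epsilon)$ per case.

Under any static policy, monotonicity and symmetry show that each individual is infected with probability at least $\vartheta(1+\epsilon)/2$ for large $N$. If at least half the population is assigned the strict level, the cost is therefore at least $N$.

Otherwise, choose $\lfloor N/2\rfloor$ lax individuals other than the initial case. The initial case contacts this set with probability at least $1/4$, and the reproduction number within it is at least $3/2$. In both cases $J_{\rm stat}\ge c'N$ for an absolute constant $c'>0$.

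Now use the strict level until $\sqrt N$ cases have occurred, and the lax level afterwards. By comparison with a birth and death process, the switch occurs with probability at most $\epsilon/(1+\epsilon)+o(1)$. Hence, for large $N$,

$$J^*\le\kappa\lceil\sqrt N\rceil+\Big(\frac\epsilon{1+\epsilon}+o(1)\Big)N\le\epsilon N.$$

Taking $\epsilon<c'/L$ proves (c). ∎
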